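# Constant-Memory Low-Rank Approximation from Columns: One Pass for Additive Error, Logarithmically Many for Relative Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the entries of an $m\times n$ matrix $A$ are integers bounded by a polynomial in $N=\max(m,n)$ and are read in an arbitrary order. The ConstantTimeSVD algorithm of Drineas, Kannan, and Mahoney makes three passes and, for fixed $k$ and $\epsilon$, stores a constant number of words. It describes a rank-$k$ approximation with additional error $\epsilon\|A\|_F^2$ in terms of a constant number of columns of $A$. We determine how many passes such a description requires.

For additive error one pass is enough, with $\mathrm{poly}(k/\epsilon)\log N$ bits. For relative error no constant number of passes is enough. If an algorithm with $p$ passes and $s$ bits finds $c$ columns $C$ such that
$$\|A-CC^+A\|_2^2\le\alpha\|A-A_2\|_F^2,$$
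where $\alpha\ge1$ and $A_2$ is the best rank-two approximation, then $ps=\Omega(\log^2N/(\alpha c))$. We also give a matching algorithm. Thus, for fixed $k\ge2$ and $\epsilon$, with sufficiently large constant numbers of words and columns, relative Frobenius error $1+\epsilon$ takes $\Theta(\log N)$ passes. The same proof gives $ps=\Omega(\log^2n)$ for $\ell_2$ sampling from a vector that receives positive and negative updates.

## 1 Introduction

This paper concerns what can be learned about a large matrix by an algorithm that cannot store even one of its columns. Such an algorithm cannot write down approximate singular vectors, but it can describe them. A *description of size $c$* consists of the indices of at most $c$ columns of $A$, which form a matrix $C$, and a coefficient matrix $Z$ with at most $k$ columns. It represents $H=CZ$, and hence the approximation $HH^+A$.

Building on Frieze, Kannan, and Vempala [15], Drineas, Kannan, and Mahoney [13] computed a description of constant size satisfying
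$$\|A-HH^TA\|_\xi^2\le\|A-A_k\|_\xi^2+\epsilon\|A\|_F^2,\qquad \xi=2,F. \tag{1}$$
They use three passes and a constant number of words of $O(\log N)$ bits. We ask whether, in the same memory, the number of passes can be reduced, and whether (1) can be strengthened to
$$\|A-HH^+A\|_F^2\le(1+\epsilon)\|A-A_k\|_F^2. \tag{2}$$
Figure 1 gives the answers. Our main result is the lower bound.

| Guarantee | Ref. [13] | Passes sufficient | Passes necessary |
|---|---|---|---|
| additive error (1) | 3 | 1 (Theorem 1) | 1 |
| relative error (2), $k\ge2$ | not treated | $O(\log N)$ (Theorem 3) | $\Omega(\log N)$ (Theorem 2) |

*Figure 1: Summary of pass complexity for fixed $k$ and $\epsilon$, with a constant number of words and a description of constant size.*

Earlier work leaves both questions open. The three passes of [13] become two if its row sampling is replaced by a random sign sketch [1, 10]. One-pass versions of length-squared and adaptive sampling are known [19, 2, 16, 18], but their memory carries extra powers of $\log N$. Adaptive sampling [11, 12] attains (2) with numbers of columns and passes that depend only on $k$ and $\epsilon$, but it stores entire columns. Our lower bound shows that it has no implementation with constant memory and constantly many passes, and neither has any other way of choosing the columns.

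In related work on data streams, $\Omega(\log^2n)$ bits are known to be necessary for sampling a coordinate in one pass [16, 17]. Those proofs use one-way communication problems that become easy with interaction. We know of no earlier superlogarithmic bound for drawing a single $\ell_2$ sample in several passes.

Our two logarithmic factors have separate origins. The first comes from a version of the conditional information argument of Bar-Yossef, Jayram, Kumar, and Sivakumar [3], in which we stop the protocol early so that the costs of different magnitudes add up. The second comes from summing information over time windows of different lengths. That idea is from work on the coin problem [6, 5] and on frequency moments [7]. We connect the two by a martingale argument that exploits the random order of the entries.

Section 2 reviews the background. Section 3 presents the one-pass algorithm, Section 4 the lower bound, and Section 5 the matching algorithm. Section 6 discusses the scope of the results.

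## 2 Review of Relevant Background

### 2.1 Review of Linear Algebra

We write $A^{(j)}$ for the $j$-th column of $A$, $A^+$ for its pseudoinverse, $\sigma_t(A)$ for its singular values, and $A_k$ for a best approximation of rank at most $k$. The Euclidean length of $x$ is $|x|$, and $t_+=\max(t,0)$.

Given columns $C$, put $E=A-CC^+A$. An *adaptive sample* is an index $j$ drawn with probability $|E^{(j)}|^2/\|E\|_F^2$. We use two known results.

**Fact 1** ([12]). If $C$ is built from $k$ successive adaptive samples, starting with no columns, then $\mathbf E\|A-CC^+A\|_F^2\le(k+1)!\,\|A-A_k\|_F^2$.

**Fact 2** ([11]). Add to $C$ a further $t$ independent adaptive samples, all drawn with respect to $C$. If $D$ is the best approximation of rank at most $k$ with columns in the resulting span, then $\mathbf E\|A-D\|_F^2\le\|A-A_k\|_F^2+(k/t)\|E\|_F^2$.

### 2.2 Review of the Pass-Efficient Model

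The input is a list of triples $(i,j,A_{ij})$, one for each nonzero entry. The entries are integers of magnitude $N^{O(1)}$. Their order is arbitrary, fixed in advance, and the same in every pass. We count passes and bits of memory, and make no claims about running time.

For the lower bound, an algorithm has $p\ge1$ passes and a state of $s\ge1$ bits. The next state may be any function of the current state, the item read, its position, the pass number, and a random string that is not charged to memory. The output is a function of the final state and the random string. Our algorithms pay for all the random bits that they store.

### 2.3 Review of Sketching and Information

A *sign sketch* is a matrix $G$ with $r$ independent rows, each consisting of four-wise independent uniform signs. It can be stored in $O(r)$ words. Expanding the second moment, as in [1, 10], gives
$$\mathbf E\left\|\tfrac1rX^TG^TGY-X^TY\right\|_F^2\le\tfrac2r\|X\|_F^2\|Y\|_F^2. \tag{3}$$
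In particular, $O(1)$ words estimate the squared length of a vector within a factor of two, with probability $0.9$.

**Fact 3** (CountSketch [9]). There is a linear sketch with $O(\tau^{-2}\log(1/\rho))$ counters and $O(\log(1/\rho))$ pairwise independent hash functions that, for a fixed vector $x$ and index $j$, estimates $x_j$ within $\tau|x|$ with probability at least $1-\rho$. Each counter is a signed sum of coordinates.

Entropy $\mathbf H$ and mutual information $\mathbf I$ are measured in nats. If $\zeta_1,\zeta_2,\dots$ are independent fair bits and $M$ is a random variable, then Pinsker's inequality and the chain rule give
$$\sum_j\mathbf E\big(\mathbf E[2\zeta_j-1\mid M]\big)^2\le2\sum_j\mathbf I(\zeta_j;M)\le2\,\mathbf I(\zeta;M). \tag{4}$$

## 3 One-Pass SVD Approximation Algorithm

### 3.1 The Algorithm

Put $f_j=|A^{(j)}|^2$ and $F=\|A\|_F^2$, and assume $F>0$. We would like to keep column $j$ when $f_j/u_j$ exceeds a threshold $\lambda$, where $u_j$ is uniform in $(0,1]$; compare [14, 2]. The difficulty is that $f_j$ is known only after the column has gone by.

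However, the desired indices are $\ell_2$ heavy hitters of the vector $(f_j/u_j)_j$, which only increases during the pass. Such indices can be found in constant memory [8]. We need to find each of them before much of its column has passed. To do so we subsample the stream and shorten the indices by hashing, as in [4].

Let $\gamma=\epsilon/4k$ and $\eta=\gamma^2$. Let $\delta$ be the reciprocal of an integer, of order $\eta^2$ with a sufficiently small constant. Put $L=\lceil\log N\rceil+\delta^{-3}$ and $R=L^3/\delta^3$. Figure 2 describes the algorithm for one guess $\lambda$, which is a power of two.

> **OnePassSVD Algorithm**
>
> **Setup.** Let $U\ge\max(\lambda,n/\delta)$ be a power of two. Independently choose:
> - pairwise independent $u_j$, uniform on $\{1/U,2/U,\dots,1\}$;
> - a pairwise independent hash $\phi$ from column indices to $\Theta(R^2/\delta)$ fingerprints;
> - a CountSketch on the fingerprints, with $\tau=\delta^5/8$ and $\rho=\delta/R$;
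> - an $r\times m$ sign sketch $G$, with $r=1/\delta$.
>
> Start with an empty table.
>
> **For each entry** $(i,j,A_{ij})$:
> 1. Round $L^2A_{ij}^2/(\lambda u_j)$ randomly to a neighboring integer, preserving its mean. Add that many *tokens* to coordinate $\phi(j)$ of the CountSketch.
> 2. If a token was added and the estimate for $\phi(j)$ is at least $\delta^2L^2/4$, put $j$ in the table.
> 3. If $j$ is in the table, update $\tilde f_j=|\tilde A^{(j)}|^2$ and $G\tilde A^{(j)}$. Here $\tilde A^{(j)}$ consists of the entries of column $j$ that have reached this step.
>
> **At the end,** keep the $j$ in the table with $\tilde f_j\ge\lambda u_j$, and put $\tilde\pi_j=\min(1,\tilde f_j/\lambda)$. Let $C$ have columns $A^{(j)}/\sqrt{\tilde\pi_j}$; it is not stored. Let $W$ have columns $G\tilde A^{(j)}/\sqrt{r\tilde\pi_j}$.
>
> **Return** the description of the vectors $Cz^t/\sigma_t(W)$ for those $t\le k$ with $\sigma_t^2(W)\ge\gamma F$, where $z^t$ is the $t$-th right singular vector of $W$.

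*Figure 2: The OnePassSVD Algorithm.*

### 3.2 Analysis of the Implementation

We maintain the running sum of squared entries. The copy for $\lambda$ starts with the entry that takes this sum above $\delta^3\lambda$, and is discarded when the sum reaches $2\lambda/\delta$. Thus $O(\log(1/\delta))$ copies are alive at any time. The answer is taken from the copy with
$$\delta F/2<\lambda\le\delta F.$$

A copy gives up if it creates more than $R$ tokens or if its table grows beyond $64\delta^{-10}$ indices. Its CountSketch therefore occupies $O(\delta^{-10}\log^2(R/\delta))$ bits, including hash functions. This is $\mathrm{poly}(1/\delta)(\log\log N)^2$. Everything else occupies $\mathrm{poly}(1/\delta)$ words.

### 3.3 Analysis of the Sampling Step

The first lemma condenses the deterministic part of the analysis in [13].

**Lemma 1.** *If $\|AA^T-CC^T\|_2\le\eta F$ and $\|C^TC-W^TW\|_2\le\eta F$, then the returned $H$ satisfies (1) with $3\epsilon/4$ in place of $\epsilon$.*

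*Proof:* Let $Z$ contain the $\ell$ retained vectors $z^t$, and let $P$ project onto the range of $H$. We have $\|H^TH-I\|_2\le\eta/\gamma=\gamma$, so $\|HH^T-P\|_2\le\gamma$. The matrices $(I-P)A$ and $(P-HH^T)A$ have orthogonal ranges. Hence
$$\|A-HH^TA\|_\xi^2\le\|(I-P)A\|_\xi^2+\gamma^2F.$$
By Weyl's inequality, $|\sigma_t^2(W)-\sigma_t^2(A)|\le2\eta F$. Since $(I-P)CZ=0$,
$$\|(I-P)A\|_2^2\le\|C(I-ZZ^T)\|_2^2+\eta F\le\sigma_{\ell+1}^2(W)+2\eta F\le\sigma_{k+1}^2(A)+(\gamma+4\eta)F.$$
Similarly,
$$\|PA\|_F^2\ge\|CZ\|_F^2-k\eta F\ge\sum_{t\le\ell}\sigma_t^2(W)-2k\eta F\ge\|A_k\|_F^2-k(\gamma+4\eta)F.$$
Finally, $k(\gamma+4\eta)+\gamma^2\le3\epsilon/4$. ◇

Let $\mathcal S=\{j:f_j\ge\lambda u_j\}$. Then $\mathbf{Pr}[j\in\mathcal S]=\pi_j:=\min(1,f_j/\lambda)$. We next show that the algorithm sees almost all of each column in $\mathcal S$.

**Lemma 2.** *With probability $1-O(\delta)$, the copy does not give up, it keeps exactly the indices in $\mathcal S$, and $\tilde f_j\ge(1-2\delta^2)f_j$ for all $j\in\mathcal S$.*

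*Proof:* Put $v_j=f_j/u_j$. Since $\mathbf{Pr}[v_j>t]\le f_j/t$,
$$\mathbf{Pr}[\max_jv_j>F/\delta]\le\delta,\qquad \mathbf E\sum_j\min(v_j,F/\delta)^2\le2F^2/\delta.$$
Also $\mathbf E\sum_jv_j\le F(1+\ln U)=O(FL)$ and $\mathbf E|\mathcal S|\le2/\delta$. So, with probability $1-O(\delta)$,
$$|v|\le F/\delta,\qquad \sum_jv_j\le FL/\delta,\qquad|\mathcal S|\le\delta^{-2}.$$

Let $X_j$ count the tokens of column $j$. Given $u$, its mean and variance are at most $L^2v_j/\lambda$. Thus $\mathbf E\sum_jX_j\le2L^3/\delta^2$ and $\mathbf E|X|^2\le6L^4/\delta^4$. With probability $1-O(\delta)$ there are at most $R$ tokens and $|X|\le L^2/\delta^3$.

The tokens do not depend on $\phi$ or on the CountSketch. With probability $1-O(\delta)$, therefore, the columns that have tokens receive distinct fingerprints, and each of the at most $R$ estimates has error at most $\delta^2L^2/8$. Every index in the table then has $X_j\ge\delta^2L^2/8$, so there are at most $64\delta^{-10}$ of them.

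The entries preceding the start of the copy have squared sum at most $\delta^3\lambda$. The columns that lose more than $\delta^2f_j$ in this way satisfy $\sum f_j\le\delta\lambda$. With probability at least $1-\delta$, none of them belongs to $\mathcal S$.

Now fix $j\in\mathcal S$. Consider the first entry at which the squared sum that the copy has read from column $j$ reaches $\delta^2\lambda u_j\le\delta^2f_j$. Up to and including this entry, the expected number of tokens of the column is at least $\delta^2L^2$. By Chebyshev's inequality, the number is at least $\delta^2L^2/2$ except with probability $4/(\delta^2L^2)\le4\delta^4$. In that case $j$ enters the table no later than this entry. A union bound over $\mathcal S$ gives $\tilde f_j\ge(1-2\delta^2)f_j$.

No index outside $\mathcal S$ is kept, since $\tilde f_j\le f_j$. An index in $\mathcal S$ can now be lost only if $(1-2\delta^2)f_j<\lambda u_j\le f_j$. The probability that this holds for some $j$ is at most $2\delta^2F/\lambda+n/U=O(\delta)$. ◇

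**Theorem 1.** *Let $k\ge1$ and $0<\epsilon<1$. In the model of Section 2.2, OnePassSVD makes one pass and uses $\mathrm{poly}(k/\epsilon)\log N$ bits. With probability at least $0.9$ it returns a description of size $\mathrm{poly}(k/\epsilon)$ that satisfies (1) for both norms.*

*Proof:* Let $C_0$ have columns $A^{(j)}/\sqrt{\pi_j}$ for $j\in\mathcal S$. Then $\mathbf E\|C_0\|_F^2=F$, and pairwise independence gives
$$\mathbf E\|AA^T-C_0C_0^T\|_F^2=\sum_{j:f_j>0}f_j^2(1/\pi_j-1)\le\lambda F\le\delta F^2.$$
With probability at least $0.98$, neither quantity exceeds 100 times this bound on its mean.

Let $\tilde C$ have columns $\tilde A^{(j)}/\sqrt{\tilde\pi_j}$. By Lemma 2, both $C$ and $\tilde C$ are within $O(\delta\sqrt F)$ of $C_0$ in Frobenius norm. The matrix $\tilde C$ is independent of $G$, so (3) gives $\|W^TW-\tilde C^T\tilde C\|_F=O(\sqrt\delta F)$ with probability $0.99$. The hypotheses of Lemma 1 follow from the choice of $\delta$. The remaining $\epsilon/4$ absorbs the rounding errors of the final computation. ◇

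The dependence on $N$ is optimal, since for a matrix with one nonzero entry the algorithm must name its column.

## 4 Lower Bound for Relative Error

### 4.1 The Construction

Let $h$ be a large integer, and put
$$n=2^{100h},\qquad T=2^h,\qquad\beta=2^{-45h}=n^{-0.45}.$$
Let $1\le\kappa\le h^2$. For each $j\le n$ draw the following, all independently:

- a *mask* $d_j$, uniform modulo $n^2$;
- an *offset* $y_j$, equal to $2^i$ with probability $\kappa4^{-i}/h$ for each integer $45h\le i<46h$, and equal to $0$ otherwise;
- two fair bits $\zeta_j,\zeta'_j$;
- two *slots* $t_j,t'_j$, uniform in $\{1,\dots,T\}$.

Define $a_j,b_j\in\{1,\dots,n^2\}$ by
$$a_j\equiv d_j+\zeta_j,\qquad b_j\equiv d_j+y_j+\zeta'_j\pmod{n^2}.$$
The first half of the stream lists the pairs $(j,a_j)$ in increasing order of $(t_j,j)$. The second half lists the pairs $(j,b_j)$ in increasing order of $(t'_j,j)$. We call $j$ an *outlier* if $y_j\ne0$.

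Each of the $h$ possible offsets contributes equally to the mean of $\sum_jy_j^2$. This mean is $\kappa n$, and the variance is at most $\kappa n^{1.92}$. The probability that any pair wraps around the modulus is $o(1)$. Hence, with probability $1-o(1)$, the vector $x=b-a$ satisfies
$$|x_j|\le1\ \text{ for every non-outlier},\qquad\sum_{j\text{ an outlier}}x_j^2\ge\kappa n/2. \tag{5}$$

Given $c$, put $\nu=\lceil\sqrt c\,\rceil$. The hard matrix is
$$A=\begin{pmatrix}a^T\\ b^T\\ \nu I_n\end{pmatrix}. \tag{6}$$
The masks produce its leading singular direction. The outliers produce the second, and we will see that $c$ columns cannot capture it unless one of them is an outlier.

### 4.2 Statement of Theorem 2

**Theorem 2.** *There is an absolute constant $c_0>0$ such that the following holds for all sufficiently large $n$, all $\alpha\ge1$, and all integers $c\ge1$. Suppose that a randomized algorithm with $p$ passes and $s$ bits is given an arbitrary $(n+2)\times n$ matrix with entries in $\{0,\dots,n^2\}$, in an arbitrary order. Suppose that with probability at least $2/3$ it returns at most $c$ columns $C$ with*
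$$\|A-CC^+A\|_2^2\le\alpha\|A-A_2\|_F^2. \tag{7}$$
*Then $ps\ge c_0\log^2n/(\alpha c)$.*

For any $k\ge2$, a description with squared error at most $\alpha\|A-A_k\|_\xi^2$ in either norm yields columns satisfying (7). Thus the theorem applies to (2). It also applies if the additional error in (1) is replaced by $\epsilon\|A-A_k\|_F^2$.

The theorem rests on the following bound.

**Proposition 1.** *Let $h$ be sufficiently large and let $ps\le h^2$. If an algorithm with $p$ passes and $s$ bits reads the stream of Section 4.1 and outputs at most $h^2$ indices, then the probability that one of them is an outlier is at most*
$$2^{16}\kappa\,ps/h^2+n^{-1/2}.$$

### 4.3 Proof of Theorem 2

In proving the proposition we may fix the random string of the algorithm. Let $\Pi$ be the list of the $2p$ states at the ends of the two halves of each pass. It determines the output. Let $\mathcal D=(d_j,y_j)_{j\le n}$, and define
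$$\psi_j=\mathbf E[2\zeta_j-1\mid\Pi,\mathcal D],\qquad\theta_j=\mathrm{sign}(\psi_j)\min(|\psi_j|,\beta),\qquad\Theta=\mathbf E\sum_j\psi_j\theta_j.$$
Define $\psi'_j,\theta'_j,\Theta'$ in the same way from the bits $\zeta'_j$. It is important that these definitions do not condition on the slots.

In Section 4.3.1 we show that finding an outlier requires $\Theta+\Theta'=\Omega(h/\kappa)$. In Section 4.3.2 we show that $\Theta+\Theta'=O(ps/h)$.

#### 4.3.1 Lemmas on the magnitudes of the offsets

Consider a finite two-party protocol with private randomness, whose inputs $a,b$ are residues modulo $n^2$. For a residue $z$, let $\mathbf{Pr}_z$ and $\mathbf E_z$ refer to the inputs $a=z+\zeta$ and $b=z+\zeta'$, where $\zeta,\zeta'$ are independent fair bits. In this experiment let $\psi,\psi'$ be the conditional means of $2\zeta-1$ and $2\zeta'-1$ given the transcript.

**Lemma 3.** *Let $a,b$ lie in the arc $\mathcal A=\{z_0,\dots,z_0+\ell\}$, where $1\le\ell<n^2$. Put $\varphi(t)=(|t|-\frac1{8\ell})_+$. For every set $\mathcal O$ of transcripts,*
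$$\mathbf{Pr}[\mathcal O\mid a,b]\le4\,\mathbf{Pr}_{z_0}[\mathcal O]+16\sum_{z=z_0}^{z_0+\ell-1}\mathbf E_z\big[\varphi(\psi)+\varphi(\psi')\big].$$

*Proof:* The probability of reaching a node $\tau$ of the protocol tree factors as $f_\tau(a)g_\tau(b)$. Both factors are $1$ at the root, and each message changes only one of them. Call a factor *flat* if its maximum on $\mathcal A$ is at most twice its minimum there.

If both factors are flat at a leaf $\tau$, then $f_\tau(a)g_\tau(b)\le4\,\mathbf{Pr}_{z_0}[\tau]$. These leaves account for the first term.

Every other leaf lies at or below a first node at which a factor is not flat. Let $\tau$ be such a node. Exactly one factor fails to be flat there; suppose it is $f=f_\tau$. Put $M=\max_{\mathcal A}f$ and $\bar f(z)=(f(z)+f(z+1))/2$, and define $\bar g$ likewise. Then $\mathbf{Pr}_z[\tau]=\bar f(z)\bar g(z)$, and the conditional mean of $2\zeta-1$ at $\tau$ is
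$$\psi(\tau,z)=\frac{f(z+1)-f(z)}{2\bar f(z)},$$
with $0/0$ read as $0$. The total variation of $f$ along the arc is at least $M/2$. Therefore
$$\sum_z\bar f(z)\,\varphi(\psi(\tau,z))\ge\frac M4-\ell\cdot\frac M{8\ell}=\frac M8.$$
Since $g_\tau$ is flat, $\bar g(z)\ge g_\tau(b)/2$. It follows that
$$f_\tau(a)g_\tau(b)\le16\sum_z\mathbf{Pr}_z[\tau]\,\varphi(\psi(\tau,z)).$$
Now $\psi(\tau,z)=\mathbf E_z[\psi\mid\tau]$, and $\varphi$ is convex and nonnegative. No run visits two of the nodes under consideration. By Jensen's inequality, the right sides sum over these nodes to at most $16\sum_z\mathbf E_z\varphi(\psi)$. The nodes at which $g_\tau$ is the first to fail give the term with $\psi'$. ◇

Because $\varphi$ vanishes near zero, a small bias contributes nothing to the detection of a small offset. This allows us to sum over all offsets without losing a factor of $h$.

**Lemma 4.** *The output contains an outlier with probability at most $2^{11}\kappa(\Theta+\Theta')/h+n^{-1/2}$.*

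*Proof:* Fix $j$, and condition on the masks and offsets of all other indices. Then $\Pi$ is the transcript of a protocol with inputs $a_j$ and $b_j$. The first party privately draws all the slots $t_i$ and the other bits $\zeta_i$. The second does the same for the primed variables. Conditioning further on $y_j=0$ and $d_j=z$ gives the experiment $\mathbf{Pr}_z$, in which $\psi=\psi_j$ and $\psi'=\psi'_j$.

Let $\mathcal O_j$ be the event that $j$ is output. When $y_j=2^i$, apply Lemma 3 with $z_0=d_j$ and $\ell=2^{i+1}$. Put $\varphi_i(t)=(|t|-2^{-i-4})_+$. Averaging over the uniform mask $d_j$ and the other conditioning gives
$$\mathbf{Pr}[\mathcal O_j\mid y_j=2^i]\le4\,\mathbf{Pr}[\mathcal O_j\mid y_j=0]+2^{i+5}\,\mathbf E\big[\varphi_i(\psi_j)+\varphi_i(\psi'_j)\mid y_j=0\big]. \tag{8}$$
Only indices with $2^{-i}<16|t|$ have $\varphi_i(t)>0$. Summing a geometric series,
$$\sum_{i\ge45h}2^{-i}\varphi_i(t)\le2|t|\min(16|t|,\beta)\le32|t|\min(|t|,\beta).$$

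Let $\pi=\mathbf{Pr}[y_j\ne0]\le2\kappa\beta^2/h\le1/2$. Multiply (8) by $\kappa4^{-i}/h$ and sum over $i$. Removing the condition $y_j=0$ costs at most a factor of two, so
$$\mathbf{Pr}[\mathcal O_j,\ y_j\ne0]\le8\pi\,\mathbf{Pr}[\mathcal O_j]+\frac{2^{11}\kappa}h\,\mathbf E[\psi_j\theta_j+\psi'_j\theta'_j].$$
Sum over $j$ and use $8\pi h^2\le n^{-1/2}$. ◇

#### 4.3.2 Lemmas on the order of the entries

We treat the first half of the stream; the argument for the second half is identical. For an interval $B$ of integers, let $P_B$ be the coordinate projection onto $\{j:t_j\in B\}$. Slots outside $\{1,\dots,T\}$ are empty. Let $V$ consist of $\mathcal D$ and all the slots. Given $V$, the only remaining randomness is in the independent bits $\zeta,\zeta'$.

For fixed $\mathcal D$, the vector $\theta$ takes at most $2^{2ps}$ values. Let $\mathcal K$ be their convex hull. We first show that no window of time can hold much more than its share of a difference of two vectors in $\mathcal K$.

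**Lemma 5.** *There is a function $\chi\ge0$ of $V$, with $\mathbf E\chi\le2n^{-0.3}$, such that for every interval $B$ and every $v\in\mathcal K-\mathcal K$,*
$$|P_Bv|^2\le\frac{|B|}T|v|^2+4\chi.$$

*Proof:* It suffices to consider $B\subseteq\{1,\dots,T\}$. Let $\chi$ be the maximum of
$$\Big|\langle P_B\theta^1,\theta^2\rangle-\frac{|B|}T\langle\theta^1,\theta^2\rangle\Big|$$
over these intervals and over all pairs $\theta^1,\theta^2$ of values of $\theta$ that are possible given $\mathcal D$.

The slots are independent of $\mathcal D$. For fixed $B,\theta^1,\theta^2$, the expression inside the absolute value is therefore a centered sum of $n$ independent terms, each with range at most $\beta^2$. By Hoeffding's inequality its magnitude exceeds $\beta^2n^{0.6}=n^{-0.3}$ with probability at most $2\exp(-2n^{0.2})$. There are at most $T^22^{4ps}=2^{O(h^2)}$ choices, and always $\chi\le n$. This gives the bound on $\mathbf E\chi$.

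Any $v\in\mathcal K-\mathcal K$ is a combination of values of $\theta$ whose coefficients have absolute sum at most two. The lemma follows by bilinearity. ◇

Next, let $M_t$ be the list of the $p$ states, one from each pass, just after slot $t$. For $t>T$ put $M_t=M_T$. Let $Y(t,w)$ consist of all the bits $\zeta,\zeta'$ except the $\zeta_j$ with $t_j\in(t-w,t]$. Define
$$J(t,w)=\mathbf H\big(M_t\mid V,Y(t,2w)\big)-\mathbf H\big(M_t\mid V,Y(t,w)\big).$$
This is the information that $M_t$ carries about the bits in the earlier half of the window $(t-2w,t]$, given $V$ and all bits outside the window. The sum over the $h$ values $w=1,2,4,\dots,T/2$ telescopes, so
$$\sum_wJ(t,w)\le\mathbf H(M_t)\le ps. \tag{9}$$
We now show that, on average over $t$, every one of these window lengths must pay for $\Theta$.

**Lemma 6.** *For each $w\in\{1,2,4,\dots,T/2\}$,*
$$\frac{\Theta^2}4\le\Big(\Theta+\frac1h\Big)\frac1T\sum_{t=1}^{2T}J(t,w).$$

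*Proof:* Put $\omega_j=2\zeta_j-1$. From the definitions,
$$\Theta=\mathbf E\langle\theta,\omega\rangle,\qquad\mathbf E|\theta|^2\le\Theta.$$

Fix a residue $e$ modulo $2w$. Cover the slots by the blocks $B=(t-2w,t]$ with $t\equiv e$ that meet $\{1,\dots,T\}$. There are at most $T$ blocks, and their right endpoints lie in $\{1,\dots,2T\}$. Write $B^-=(t-2w,t-w]$ for the earlier half of $B$, and put
$$Q_e=\sum_BP_{B^-},\qquad\Theta_e=\mathbf E\langle Q_e\theta,\omega\rangle.$$
Each slot lies in an earlier half for exactly half of the residues. Thus the average of $\Theta_e$ over $e$ is $\Theta/2$.

Starting from $V$, reveal the states of the algorithm in the order in which they are computed. In each pass, reveal the state after each block and then the state at the end of the pass. The final record includes $\Pi$, and so determines $\theta$. Let $\Delta\theta$ and $\Delta\omega$ be the increments, at one step, of the conditional expectations of $\theta$ and $\omega$. The conditional expectation of $\omega$ is initially zero. Let $\hat\omega$ be its final value.

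Given $V$, a partial record imposes separate conditions on the bits of each block and on the bits of the second half of the stream. These groups of bits therefore remain conditionally independent. The state revealed after a block $B$ is a function of $V$, the earlier record, and the bits of $B$. Consequently, at that step $\Delta\omega$ is supported on the indices in $B$. At the step that ends a pass, $\Delta\omega=0$.

Orthogonality of martingale increments and the Cauchy–Schwarz inequality now give
$$\Theta_e^2=\Big(\sum\mathbf E\langle P_{B^-}\Delta\theta,\,Q_e\Delta\omega\rangle\Big)^2\le\Big(\sum\mathbf E|P_{B^-}\Delta\theta|^2\Big)\,\mathbf E|Q_e\hat\omega|^2, \tag{10}$$
where the sums run over the at most $pT$ pairs consisting of a pass and a block.

For the first factor, observe that $\Delta\theta\in\mathcal K-\mathcal K$. By Lemma 5,
$$\sum\mathbf E|P_{B^-}\Delta\theta|^2\le\frac wT\,\mathbf E|\theta|^2+8pTn^{-0.3}\le\frac wT\Big(\Theta+\frac1h\Big). \tag{11}$$
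The last step uses $8pT^2n^{-0.3}\le8h^2n^{-0.28}\le1/h$.

For the second factor, fix a block $B=(t-2w,t]$. The whole record is a function of $V$, $Y(t,2w)$, and $M_t$. Indeed, one can simulate the algorithm outside $B$ and, on reaching $B$, continue from the appropriate component of $M_t$. Jensen's inequality and (4), applied conditionally, give $\mathbf E|P_{B^-}\hat\omega|^2\le2J(t,w)$.

Substituting this and (11) in (10), we obtain
$$\Theta_e^2\le\frac{2w}T\Big(\Theta+\frac1h\Big)\sum_{1\le t\le2T,\ t\equiv e}J(t,w).$$
The lemma follows by averaging over the $2w$ residues. ◇

#### 4.3.3 Combining the lemmas

Sum Lemma 6 over $w$ and use (9). This gives $h\Theta^2/4\le2ps(\Theta+1/h)$. If $\Theta\ge1/h$, we conclude that $\Theta\le16ps/h$, and otherwise the same bound is immediate. Likewise $\Theta'\le16ps/h$. Proposition 1 now follows from Lemma 4.

To prove Theorem 2, we may assume that $n=2^{100h}$, by padding with zero rows and columns. Put $\kappa=25\alpha c$. If $\kappa>h^2$ or $ps>h^2$, the conclusion holds for a small enough $c_0$, so assume neither. Present the matrix (6) by listing the entries of $\nu I_n$ and then the stream of Section 4.1. The entries of $\nu I_n$ are fixed, so reading them can be made part of the first transition of each pass.

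Deleting $\nu I_n$ leaves a matrix of rank at most two. Hence
$$\|A-A_2\|_F^2\le\nu^2n\le4cn.$$

Suppose that (5) holds and that no selected column is an outlier. Let $v$ be the restriction of $x$ to the outliers, normalized to unit length, and put $\Lambda=\langle x,v\rangle$. Then $\Lambda^2\ge\kappa n/2$. We can write $(A-CC^+A)v=A(v-z)$ with $z$ supported on the selected indices. The supports of $v$ and $z$ are disjoint, and $\langle x,z\rangle^2\le c|z|^2\le\nu^2|z|^2$. Therefore
$$|A(v-z)|^2\ge\tfrac12\big(\Lambda-\langle x,z\rangle\big)^2+\langle x,z\rangle^2\ge\frac{\Lambda^2}3\ge\frac{\kappa n}6>4\alpha cn,$$
and (7) fails.

The algorithm must therefore select an outlier with probability at least $2/3-o(1)$. Proposition 1 gives $ps\ge2^{-17}h^2/\kappa$ for large $h$, which proves Theorem 2. ◇

**Corollary 1.** *Fix $\rho>0$. Let $x\in\mathbb Z^n$ be nonzero and be given by two additive updates per coordinate, each of magnitude at most $n^2$, in an arbitrary order. If an algorithm with $p$ passes and $s$ bits outputs at most one index, and on every such input outputs each $j$ with probability at least $\rho x_j^2/|x|^2-n^{-2}$, then $ps=\Omega(\log^2n)$.*

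*Proof:* Take $\kappa=2$ and use the updates $-a_j$ and $b_j$. When (5) holds, the outliers carry at least half of $|x|^2$. An outlier is thus output with probability at least $\rho/2-o(1)$, and Proposition 1 applies. ◇

## 5 Relative-Error SVD Approximation Algorithm

### 5.1 Statement of Theorem 3

We now show that the lower bound is attained, by implementing adaptive sampling in small memory.

**Theorem 3.** *Fix $k\ge1$ and $0<\epsilon<1$. For every integer $S\ge1$ there is an algorithm in the model of Section 2.2 that uses $O(S\log N)$ bits and $O(S^{-1}\log N+\log\log N)$ passes. With probability at least $0.9$ it returns a description of size $O(1)$ satisfying (2). The implied constants depend on $k$ and $\epsilon$.*

For $S\le\log N/\log\log N$ the product of passes and bits is $O(\log^2N)$. By Theorem 2 this is optimal when $k\ge2$.

### 5.2 Proof of Theorem 3

We first sample a coordinate of a vector, using the random scaling of [2, 16].

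**Lemma 7.** *Let a nonzero $x\in\mathbb Z^n$ be given by $N^{O(1)}$ integer updates of magnitude $N^{O(1)}$. Within the resources of Theorem 3 one can output at most one index, so that each $j$ is output with probability $\Omega(x_j^2/|x|^2)$.*

*Proof:* Choose powers of two $U=N^{O(1)}$ and $B=\Theta(\log U)$ with $U\ge\max(n,|x|^2)$ and $B\ge128(1+\ln U)$. Choose three-wise independent triples $(u_i,b_i,b'_i)$, uniform on $\{1/U,\dots,1\}\times\{1,\dots,B\}^2$. Put $z_i=\lceil u_i^{-1/2}\rceil x_i$. The labels $b_i$ and $b'_i$ define two partitions of the indices into $B$ cells. The *mass* of a cell is the sum of $z_i^2$ over it.

For the analysis normalize $|x|=1$. One pass gives an estimate $\mu$ of $|x|^2$ that lies in $[1/2,2]$ with probability $0.9$. Fix $j$ with $x_j\ne0$, and condition on $u_j\le x_j^2$. This event has probability at least $x_j^2/2$ and implies $z_j^2\ge1$. It suffices to find $j$ with constant conditional probability.

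Call a cell *large* if its mass is at least $1/16$, and *small* otherwise. We have
$$\sum_{i\ne j}\mathbf Ez_i^2\le4(1+\ln U)\le B/32,\qquad\sum_{i\ne j}\mathbf E\min(1,z_i^2)^2\le8.$$
The sum of $\min(1,z_i^2)$ over the indices $i\ne j$ in a given cell thus has mean at most $1/32$ and variance at most $8/B$. By the inequalities of Chebyshev and Markov, each partition has at most $10^5$ large cells with probability $0.9$.

We search each partition in $\log_2B$ rounds, storing one bit per cell. In round $g$, each surviving cell is tested by a majority of $O(g)$ fresh mass estimates, each compared with $\mu/4$. A cell of mass at least one passes, and a small cell fails, except with probability $10^{-g-1}$. The expected total number of estimates is $O(B+\log^2B)=O(B)$. We give up if ten times this bound is exceeded. At $S$ estimates per pass, the search takes $O(B/S+\log B)$ passes. With constant probability it finishes, the cell of $j$ survives, and no small cell survives. A uniformly chosen survivor is then the cell of $j$ with constant probability.

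In the intersection of the two cells of $j$, the other indices have expected mass at most $1/(32B)$. For each binary digit of an index, form a sum with pairwise independent random signs of those $z_i$ in the chosen intersection for which that digit is one. This takes $O(1+B/S)$ passes. By Chebyshev's inequality and a union bound, with probability at least $0.99$ the indices other than $j$ in the intersection of the cells of $j$ contribute at most $1/4$ in magnitude to every sum. Comparing the squared sums with $\mu/4$ then recovers all the digits of $j$.

The events concerning $\mu$, the numbers of large cells, and the digits hold together with probability at least $0.69$. The two searches use fresh randomness, so the lemma follows. ◇

Next we reduce adaptive sampling to Lemma 7.

**Lemma 8.** *Let $C$ consist of $t=O(1)$ specified columns, and suppose that $E=A-CC^+A\ne0$. Within the same resources one can output at most one index, so that each $j$ is output with probability at least $\rho_0|E^{(j)}|^2/\|E\|_F^2$, where $\rho_0>0$ is a constant.*

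*Proof:* Choose a four-wise independent sign vector $g$ and an independent sign sketch $G$ with $r=(1500t)^2$ rows. In one pass compute $C^Tg$ and $GC$. Put
$$v=g-G^TGC\,(C^TG^TGC)^+C^Tg,\qquad x=A^Tv,$$
with $v=g$ if $t=0$. After clearing a common denominator, the entries of $v$ are integers of magnitude $N^{O(1)}$ that can be computed from $O(1)$ words. Each entry of $A$ gives one update to $x$, so Lemma 7 applies.

Let $Q$ be an orthonormal basis of the range of $C$, and put $K=Q^TG^TGQ$. When $K$ is invertible, $Q^Tv=0$ and
$$x=E^Tg-E^TG^TGQK^{-1}Q^Tg. \tag{12}$$
Fix $j$. By (3), Markov's inequality, and $Q^TE=0$, each of the following five bounds holds with probability at least $0.99$:
$$K\succeq rI/2,\qquad|Q^Tg|^2\le100t,\qquad|E^Tg|^2\le100\|E\|_F^2,$$
$$|Q^TG^TGE^{(j)}|^2\le200rt|E^{(j)}|^2,\qquad\|Q^TG^TGE\|_F^2\le200rt\|E\|_F^2.$$
When they hold, the second term of (12) has length at most $\|E\|_F/5$, and its $j$-th coordinate has magnitude at most $|E^{(j)}|/5$. By the Paley–Zygmund inequality, $(g^TE^{(j)})^2\ge|E^{(j)}|^2/2$ with probability at least $1/12$. Hence, with probability at least $0.03$, both $|x_j|\ge|E^{(j)}|/2$ and $|x|\le11\|E\|_F$. ◇

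Finally we compute the coefficients. This is a standard sketching argument; see [10].

**Lemma 9.** *Given $O(1)$ columns $C$ and a fixed $\epsilon'>0$, one pass and $O(1)$ words suffice to find, with probability $0.95$, a description $H=CZ$ with*
$$\|A-HH^+A\|_F^2\le(1+\epsilon')\min_{\mathrm{rank}(X)\le k}\|A-CX\|_F^2.$$

*Proof:* With $Q$ and $E$ as above, put $B=Q^TA$. The minimum equals $\|E\|_F^2+\|B-B_k\|_F^2$. Let $G$ and $R$ be independent sign sketches with $r$ rows, divided by $\sqrt r$. Compute $GC$ and $GAR^T$. Choose $X$ of rank at most $k$ to minimize $\|GAR^T-GCX\|_F$, and let the columns of $Z$ span the range of $X$.

Fix a small $\delta>0$. By (3), for a sufficiently large constant $r$, the following hold together with probability $0.95$:

- $G$ preserves lengths in the range of $Q$ within a factor $1\pm\delta$;
- $R$ does the same in the row space of $B$;
- $\Gamma=(GQ)^+GER^T$ satisfies $\|\Gamma\|_F\le\delta\|E\|_F$.

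Write $CX=QY$. Up to a term independent of $Y$, the squared objective is $\|GQ(BR^T+\Gamma-Y)\|_F^2$. Comparing $Y$ with $B_kR^T$ gives
$$\|BR^T-Y\|_F\le(1+O(\delta))\|B-B_k\|_F+O(\delta)\|E\|_F.$$
If $P$ projects onto the range of $Y$, then $\|(I-P)B\|_F\le(1-\delta)^{-1}\|BR^T-Y\|_F$. The bound follows, since $\|A-HH^+A\|_F^2=\|E\|_F^2+\|(I-P)B\|_F^2$.

It remains to consider precision. If $GC$ has rank at most $k$, we simply return columns spanning the range of $C$. Otherwise $A$ has a nonsingular integer submatrix of order $k+1$, so $\sigma_{k+1}(A)\ge N^{-O(k)}$. It then suffices to minimize the objective within $N^{-O(k)}$, for which $O(\log N)$ bits of precision are enough. ◇

Now we combine these results. Put $t=\lceil8k(k+1)!/\epsilon\rceil$. Consider the ideal process that draws $k$ successive adaptive samples and then $t$ more with respect to those $k$, stopping early if the residual vanishes. By Facts 1 and 2 and Markov's inequality, with probability at least $1/2$ its columns span an approximation of rank at most $k$ with squared error at most $(1+\epsilon/4)\|A-A_k\|_F^2$.

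If we use Lemma 8 instead, each sequence of indices has at least $\rho_0^{k+t}$ times its ideal probability. A constant number of independent runs therefore includes a successful one with probability $0.95$. Apply Lemma 9, with $\epsilon'=\epsilon/4$, to the union of their columns. This proves Theorem 3. ◇

## 6 Discussion and Conclusion

For descriptions of constant size computed in a constant number of words, the three passes of ConstantTimeSVD can be reduced to one. For $k\ge2$, its additional error cannot be replaced by any constant multiple of $\|A-A_k\|_F^2$ in $o(\log N)$ passes. The difference lies in the sampling probabilities. Squared column lengths only grow as entries are read, whereas distances from a subspace involve cancellation between entries that may be far apart in the stream.

The use of actual columns, as in [13], is essential to Theorem 2. If a description may refer to dense random combinations of all the columns through a short seed, then the sketches of [10] give relative error in one pass. The proof also uses entries of polynomial magnitude, and an order that separates the entries of a column.

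Several questions remain. Theorem 2 does not cover $k=1$, and we do not know whether its dependence on $\alpha$ and $c$ is optimal. Theorems 2 and 3 do not determine the memory required with $o(\log\log N)$ passes. Finally, we have not optimized the dependence on $k$ and $\epsilon$, which is polynomial in Theorem 1 but much larger in Theorem 3.
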